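# Merging information for density deconvolution with unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Summary.** Pooling samples under the density ratio model reduces the variance of kernel density estimators. We show that it can also remove measurement error. Suppose that $m$ unknown distributions, with moment-generating functions near 0, have linear log-density ratios with unknown distinct slopes, and that every observation carries an independent additive error with a common unknown law. For univariate data, two samples never identify the model for all error laws. Three samples do so, up to translation, for every distribution on a half-line except the affine images of the Poisson. Four samples with slopes outside a null set do so for every distribution except these and the normal. In dimension $p$, $p+3$ samples with slopes outside a null set suffice among distributions with tails lighter than normal. We then consider three univariate samples, with centred errors of finite variance, where the characteristic functions of the error and of the tilted family have no zeros and decay polynomially. In this setting we estimate the slopes at rate $n^{-1/2}$ and find the minimax rate for the densities.

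*Keywords*: Biased sampling; Deconvolution; Errors in variables; Identifiability; Minimax rate; Multinomial logits model

## 1. Introduction

Let a response $y$ with $m$ categories follow the multinomial logits model in a covariate $x\in\mathbb R^p$, and let $G_j$ be the law of $x$ given $y=j$. With $G=G_m$ and $\beta_m=0$, these laws obey the density ratio model

$$\mathrm dG_j(x)=\exp\{x'\beta_j-K(\beta_j)\}\,\mathrm dG(x),\qquad j=1,\ldots,m, \tag{1}$$

where $K=\log L$ and $L(t)=\int\exp(t'x)\,\mathrm dG(x)$. The distribution $G$ has no parametric form; see Anderson (1979) and Qin (1998). Fokianos (2004) and Cheng and Chu (2004) showed that merging samples from model (1) improves the kernel estimator of each density. For comparable sample sizes the gain is a constant factor. Chen (2026) studied the gain from a much larger auxiliary sample.

We consider a situation in which one sample cannot determine its own density at all. Suppose that we observe only

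$$z_{jr}=x_{jr}+\varepsilon_{jr},\qquad x_{jr}\sim G_j,\quad \varepsilon_{jr}\sim H,\qquad r=1,\ldots,n_j, \tag{2}$$

with all variables on the right independent. The data have laws $F_j=G_j*H$, and $G$, $H$ and the slopes are all unknown. This describes several populations measured with one imprecise instrument, such as a case–control study with several disease categories and a mismeasured exposure.

Classical deconvolution takes $H$ as known (Fan, 1991). Otherwise it is usual to require a sample of errors (Neumann, 1997), validation data (Roeder *et al.*, 1996) or repeated measurements (Kotlarski, 1967; Li and Vuong, 1998), possibly from another study (Zhao *et al.*, 2026). Methods that avoid such data restrict the error. Delaigle and Hall (2016) assumed that it is symmetric. Gassiat *et al.* (2022) assumed that it splits into two independent blocks of co-ordinates, and that the signal has dependent blocks and tails lighter than normal.

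There is a parallel literature on regression. Reiersøl (1950) proved that a linear relation with errors in variables is identified unless the true covariate is normal. Schennach and Hu (2013) obtained a non-linear counterpart, but their independent additive disturbance excludes a categorical response. For binary logistic regression, Küchenhoff (1995) proved identifiability when covariate and error are both assumed normal.

Our aim is to find out when merging can take the place of all information about $H$. Section 2 gives a theorem of Reiersøl's type with no condition on the error law. For univariate data and slopes in general position, the exceptions are exactly the normal and Poisson types. The same section treats light-tailed multivariate data and, under polynomial decay conditions, estimates the slopes without exponential moments of the error. Section 3 constructs density estimators that attain the minimax rate under those conditions. Examples follow in Section 4, and proofs are in Appendix A.

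## 2. Inference

### 2.1. Identification

A *structure* is a triple $(G,\beta,H)$. Here $G$ is a distribution not concentrated on a hyperplane, $\beta_1,\ldots,\beta_m$ are distinct points of the interior $I$ of $\{K<\infty\}$ with $\beta_m=0$, and $H$ is any distribution. Two structures are *equivalent* if they give the same $F_1,\ldots,F_m$. Adding a constant to $x$ and subtracting it from $\varepsilon$ gives an equivalent structure, called a translate. The pair $(G,\beta)$ is *identified* if, for every $H$, the only structures equivalent to $(G,\beta,H)$ are its translates.

The slopes are in *general position* if, for every $u\ne0$, the numbers $\exp(\mathrm iu'\beta_j)$, $j=1,\ldots,m$, take at least three values. This holds for almost all slopes when $m\ge p+3$. Indeed, failure means that $u'h\in2\pi\mathbb Z$ for $p+1$ differences $h=\beta_j-\beta_k$ whose index pairs form a forest. By Kronecker's theorem, such differences generate a dense subgroup of $\mathbb R^p$ for almost all slopes.

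For $p=1$, call $G$ of *Poisson type* if it is the law of $x_0+\theta N$, with $N$ Poisson and $\theta\ne0$. Call it *quasi-normal* if $I=\mathbb R$ and

$$K(t)=\sigma^2t^2/2+dt+P(t),\qquad\sigma^2>0, \tag{3}$$

where $P$ is a finite sum of continuous periodic functions. Both classes are closed under tilting and reflection.

**Theorem 1.** Let $p=1$.

(a) If $m=2$, or if $G$ is normal or of Poisson type, then for some $H$ there is an equivalent structure with different slopes.

(b) If $m\ge3$ and $G$ is neither quasi-normal nor of Poisson type, then for every $H$ all equivalent structures have the same slopes. If also two slopes have an irrational ratio, then $(G,\beta)$ is identified.

(c) If $m\ge3$ and $G$ is concentrated on a half-line, then $(G,\beta)$ is identified if and only if $G$ is not of Poisson type.

(d) If the slopes are in general position, then $(G,\beta)$ is identified if and only if $G$ is neither normal nor of Poisson type.

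The error may be skewed, discrete or without moments, and its characteristic function may vanish on intervals. In the next result its co-ordinates may also be dependent in any way.

**Theorem 2.** Let $p\ge1$, and let $(G,\beta,H)$ and $(\tilde G,\tilde\beta,\tilde H)$ be equivalent, with $\beta$ in general position. If $K$ and $\tilde K$ are finite everywhere and are $o(\|t\|^2)$ at infinity, then the two structures are translates.

*Remark 1.* With two samples the slope can be unidentified for every $H$. Let $m=2$ and $\beta_1>0$, and let $G$ be infinitely divisible with Gaussian variance $\sigma^2$ and Lévy measure $\nu$. The ratio of the characteristic functions of $G_1$ and $G$ is

$$\exp\Big\{\mathrm i\sigma^2\beta_1u+\int(\mathrm e^{\mathrm iux}-1)(\mathrm e^{\beta_1x}-1)\,\mathrm d\nu(x)\Big\}.$$

Any $\tilde\beta_1>\beta_1$ gives the same ratio with $\tilde\sigma^2=\sigma^2\beta_1/\tilde\beta_1$ and $\mathrm d\tilde\nu=(\mathrm e^{\beta_1x}-1)(\mathrm e^{\tilde\beta_1x}-1)^{-1}\mathrm d\nu$. Since $\tilde\sigma^2\le\sigma^2$ and $\tilde\nu\le\nu$, the remainder can be added to the error.

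*Remark 2.* Quasi-normal cannot be replaced by normal in part (b). Let $G$ have masses proportional to $\exp(-x^2/2)$ on the integers, and let the slopes be integers. Then $G_j$ is $G$ shifted by $\beta_j$, so $(G,\beta,N(0,2))$ is equivalent to $(N(0,2),\beta/2,G)$.

### 2.2. Estimation of the slopes

Let $p=1$ and $m=3$. Label the populations in increasing order of their means and take the middle one as reference. Thus $G=G_2$ and $(\beta_1,\beta_2,\beta_3)=(-b,0,a)$ with $a,b>0$.

Fix $\alpha>1/2$ and $\gamma>0$ with $\kappa=\alpha+\gamma>1$, together with $0<\eta<1/3$ and $M>1$. Suppose that $n_j\ge\eta n$, where $n=n_1+n_2+n_3$. Let $\mathcal P$ be the class of structures such that

(i) $\vartheta_0=(a,b)$ belongs to $\Theta=[\eta,1/\eta]^2$,

(ii) $L(t)<\infty$ and $M^{-1}\le(1+|u|)^\alpha|L(t+\mathrm iu)|\le M$ for $-b-\eta\le t\le a+\eta$ and all real $u$, and

(iii) $H$ has mean 0, variance at most $M$ and a characteristic function with $M^{-1}\le(1+|u|)^\gamma|\phi_H(u)|\le M$.

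These are the usual ordinary smoothness conditions, except that (ii) is imposed on a whole interval of tilts. The zero mean fixes the translation.

Let $\phi_j$ be the characteristic function of $F_j$, and let $\lambda_j$ be its continuous logarithm with $\lambda_j(0)=0$. The data need not have a cumulant-generating function. As a substitute we use

$$\Lambda_j=\mathcal S\lambda_j,\qquad \mathcal Sf(s)=(2\pi)^{-1/2}\int f(u)\exp\{(s-\mathrm iu)^2/2\}\,\mathrm du. \tag{4}$$

Write $\Delta_hf(t)=f(t+h)-f(t)$, and put

$$\Psi(s;\vartheta)=\Delta_{-\vartheta_2}(\Lambda_3-\Lambda_2)(s)-\Delta_{\vartheta_1}(\Lambda_1-\Lambda_2)(s),\qquad\vartheta\in\Theta. \tag{5}$$

This gives an estimating equation that needs no estimate of $G$ or $H$.

**Lemma 1.** Throughout $\mathcal P$ we have $\Psi(\cdot;\vartheta_0)=0$. There is a $c>0$, depending only on $\mathcal P$, such that

$$\int_0^1\Psi(s;\vartheta)^2\,\mathrm ds\ge c\|\vartheta-\vartheta_0\|^2,\qquad\vartheta\in\Theta.$$

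Let $\hat\phi_j$ be the empirical characteristic function. Let $\hat\lambda_j$ be its continuous logarithm on the largest interval about 0 on which $|\hat\phi_j|>1/n$, and 0 elsewhere. Define $\hat\Lambda_j$ and $\hat\Psi$ by equations (4) and (5), using $\hat\lambda_j$ and integrating over $|u|\le\log n$. Let $\hat\vartheta$ minimize $\int_0^1\hat\Psi(s;\vartheta)^2\mathrm ds$ over $\Theta$.

**Theorem 3.** We have $\sup_{\mathcal P}E\|\hat\vartheta-\vartheta_0\|^2=O(1/n)$. For a fixed structure in $\mathcal P$ with $\vartheta_0$ interior to $\Theta$, if the ratios $n_j/n$ converge, then $n^{1/2}(\hat\vartheta-\vartheta_0)$ has a centred normal limit.

## 3. Combined deconvolution density estimators

The error cancels from $\lambda_3(u)-\lambda_1(u)$, which equals $K(a+\mathrm iu)-K(-b+\mathrm iu)$ plus a constant. To recover $K$ we must therefore solve a difference equation in a strip. We use a periodic Cauchy kernel, a classical device (Nörlund, 1924). Put

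$$R(u)=\frac1{2(a+b)}\cot\Big\{\frac{\pi(a+\mathrm iu)}{a+b}\Big\},\qquad Q_v(u;\vartheta_0)=R(u-v)-R(u)+vR'(u).$$

**Lemma 2.** For every structure in $\mathcal P$ and every real $v$,

$$K(\mathrm iv)=\mathrm iv\,E(z_{21})+\int\{\lambda_3(u)-\lambda_1(u)\}\,Q_v(u;\vartheta_0)\,\mathrm du. \tag{6}$$

Equation (6) plays the part of Kotlarski's identity, although no unit is measured twice.

Let $T=n^{1/(2\kappa+1)}$ and let $\bar z_2$ be the mean of the second sample. Set

$$\hat K(\mathrm iv)=\mathrm iv\bar z_2+\int_{-2T}^{2T}\{\hat\lambda_3(u)-\hat\lambda_1(u)\}\,Q_v(u;\hat\vartheta)\,\mathrm du.$$

The characteristic function of $G_l$ is $\varphi_l(v)=\exp\{K(\mathrm iv)+\lambda_l(v)-\lambda_2(v)\}$. Let $\hat\varphi_l(v)$ be the corresponding plug-in estimate, projected onto the disc with centre 0 and radius $M^2(1+|v|)^{-\alpha}$. We estimate the density $g_l$ of $G_l$ by

$$\hat g_l(x)=\frac1{2\pi}\int_{-T}^T\mathrm e^{-\mathrm ivx}\hat\varphi_l(v)\,\mathrm dv,\qquad l=1,2,3. \tag{7}$$

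**Theorem 4.** Let $r_n=n^{-(2\alpha-1)/(2\alpha+2\gamma+1)}$. For each $l$,

(a) $\displaystyle\sup_{\mathcal P}E\int(\hat g_l-g_l)^2=O(r_n)$, and

(b) if $M$ exceeds a constant depending on $\alpha$, $\gamma$ and $\eta$, then

$$\liminf_{n\to\infty}\ r_n^{-1}\inf_{\bar g}\sup_{\mathcal P}E\int(\bar g-g_l)^2>0,$$

where the infimum is over all estimators. This remains true if the slopes are known to be $(-1,0,1)$.

*Remark 3.* If $H$ is known, Fourier inversion with cut-off $T$ has risk $O(T^{2\gamma+1}/n+T^{1-2\alpha})$. The best choice of $T$ gives $n^{-(2\alpha-1)/(2\alpha+2\gamma)}$. Compared with this rate, ignorance of $H$ has the effect of replacing $\gamma$ by $\gamma+1/2$. Ignorance of the slopes has no further effect on the rate.

## 4. Applications

### 4.1. Gamma populations

Gamma populations with common shape $\alpha$ and different scales satisfy model (1). They satisfy condition (ii) for small $\eta$ and large $M$. By remark 1, two such samples leave the slope unidentified whatever the error law. With three samples, theorem 1, part (c), identifies the whole model for every error law. If $\alpha=2$ and the errors are Laplace, the slopes are estimated at rate $n^{-1/2}$ and estimator (7) has risk $O(n^{-1/3})$. Neither estimator uses the gamma or the Laplace form.

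### 4.2. Multiplicative errors

In his data analysis Fokianos (2004) used a density ratio proportional to a power of $x$, with log-normal and gamma populations as reference examples. If the error is positive and multiplicative, taking logarithms gives equations (1) and (2). The two examples then behave differently. Log-normal populations are not identified for any $m$. For gamma populations with a common scale and different shapes we have $I\ne\mathbb R$, so three samples identify the slopes.

### 4.3. Prospective sampling

Suppose that $P(y=j|x)\propto\exp(c_j+x'\beta_j)$ with $c_m=0$, and that $x$ has a moment-generating function near 0. Let $\varepsilon$ have mean 0 and be independent of $(x,y)$. The law of $(y,x+\varepsilon)$ determines the $F_j$ and the probabilities $\pi_j=P(y=j)$. Since $c_j=\log(\pi_j/\pi_m)-K(\beta_j)$, all the regression coefficients are identified whenever $(G,\beta)$ is.

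## 5. Outlook

Under the conditions of theorems 1 and 2, the density ratio model supplies the information that is usually sought from replicates or validation data. The results depend on the tilt being linear and on the error law being common to all samples.

Several matters remain open. We have not determined which quasi-normal laws are exceptional for given slopes that are not in general position, nor the multivariate exceptions when the tail condition of theorem 2 is dropped. The rates are proved only when $L$ has no zeros in a strip. Estimator (7) uses $\alpha$, $\gamma$ and $M$, so data-driven tuning is needed, and we have not studied its finite sample behaviour.

## Appendix A

Write $\mu=\nabla K$, and mark the quantities of an equivalent structure by a tilde. Near $u=0$,

$$\frac{\phi_j(u)}{\phi_k(u)}=\frac{L(\beta_j+\mathrm iu)\,L(\beta_k)}{L(\beta_k+\mathrm iu)\,L(\beta_j)}.$$

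As in Gassiat *et al.* (2022), analyticity makes a neighbourhood of the origin sufficient. We obtain

$$\mu(t+\beta_j)-\mu(t+\beta_k)=\tilde\mu(t+\tilde\beta_j)-\tilde\mu(t+\tilde\beta_k) \tag{8}$$

for real $t$ near 0, and hence on the convex set where both sides are defined. Also, if $G=\tilde G$ then $H=\tilde H$, because the characteristic function of $G$ is analytic and so is non-zero on a dense set.

We need three elementary facts. The third is a known periodic decomposition property (Laczkovich and Révész, 1989).

**Lemma 3.** Let $h_1,\ldots,h_r$ be non-zero vectors.

(a) If $\lambda\ne0$ and $w\mapsto1+\lambda(w-1)$ sends three distinct points of the unit circle into that circle, then $\lambda=1$.

(b) Let $f$ be continuous and $o(\|t\|)$. If $\Delta_h^Nf=0$ for some $N$, then $\Delta_hf=0$. If the distributional Fourier transform of $f$ is supported in $\bigcup_k\{u:\exp(\mathrm iu'h_k)=1\}$, then $\Delta_{h_1}\cdots\Delta_{h_r}f=0$.

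(c) A bounded Lipschitz function $f$ on $\mathbb R$ with $\Delta_{h_1}\cdots\Delta_{h_r}f=0$ is a finite sum of continuous periodic functions.

*Proof.* (a) The image of the unit circle is a circle with centre $1-\lambda$ which shares three points with it.

(b) For the first claim, $l\mapsto f(t+lh)$ is a polynomial that is $o(l)$, so it is constant. For the second, a tempered distribution has finite order. The Fourier transform is therefore annihilated by $\prod_k\{\exp(\mathrm iu'h_k)-1\}^N$ for large $N$ (Hörmander (1990), theorem 2.3.3, applied locally). The first claim removes the exponents one at a time.

(c) A subsequence of $N^{-1}\sum_{l<N}f(\cdot+lh_r)$ converges locally uniformly to a bounded Lipschitz function $f_r$ with period $h_r$. Since $\Delta_{h_1}\cdots\Delta_{h_{r-1}}f$ has period $h_r$, the operator $\Delta_{h_1}\cdots\Delta_{h_{r-1}}$ annihilates $f-f_r$. Now use induction. ∎

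### A.1. Proof of theorem 1

For part (a) with $m=2$, let $H$ be the tilt of $G$ by $\beta_1/2$. Tilting commutes with convolution, so $F_1$ is the tilt of $F_2$ by $\beta_1/2$. For normal or Poisson-type $G$, take $H=G$. The $F_j$ are then tilts of $F_m$, with slopes $\beta_j/2$ in the normal case and $\theta^{-1}\log\{(1+\mathrm e^{\theta\beta_j})/2\}$ in the Poisson case. Each construction gives an equivalent structure with no error and different slopes.

For the other parts, take two equivalent structures and any three of the samples. Since $\mu$ and $\tilde\mu$ are strictly increasing, equation (8) at $t=0$ shows that both structures order the slopes alike. With the middle sample as reference, write the slopes as $(-b,0,a)$ and $(-\tilde b,0,\tilde a)$. Then

$$\Delta_a\mu=\Delta_{\tilde a}\tilde\mu,\qquad\Delta_{-b}\mu=\Delta_{-\tilde b}\tilde\mu. \tag{9}$$

*Step 1: finite end points.* Let $t_+=\sup I$. By Landau's theorem, the Laplace transform of a positive measure is singular at a finite end point of its interval of convergence (Widder (1941), chapter II, section 5). The same is then true of $\mu$. Comparing the first positive singularities of the two sides of each equation in (9) gives

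$$t_+-a=\tilde t_+-\tilde a,\qquad t_+=\tilde t_+,$$

with infinite values allowed.

If $t_+<\infty$, it follows that $a=\tilde a$. Then $\mu-\tilde\mu$ has period $a$ on an open interval containing $[0,a]$, and so extends analytically to $\mathbb R$. By the second equation in (9), so does $\mu(t-b)-\tilde\mu(t-\tilde b)$. This function is singular at $t_++\min(b,\tilde b)$ unless $b=\tilde b$.

Reflection deals with the left end point. Thus $I=\tilde I$ always, and $(a,b)=(\tilde a,\tilde b)$ unless $I=\mathbb R$. In steps 2–4 we suppose that $(a,b)\ne(\tilde a,\tilde b)$.

*Step 2: a convolution equation.* Let $V=K''>0$. Equations (9) state that

$$\int_0^aV(t+x)\,\mathrm dx=\int_0^{\tilde a}\tilde V(t+x)\,\mathrm dx,\qquad\int_{-b}^0V(t+x)\,\mathrm dx=\int_{-\tilde b}^0\tilde V(t+x)\,\mathrm dx.$$

Integrate the first over $[t-\tilde b,t]$ and the second over $[t,t+\tilde a]$. The right-hand sides become equal, so

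$$\int V(t+x)\,k(x)\,\mathrm dx=0\quad\text{for all }t,\qquad k=1_{[0,a]}*1_{[-\tilde b,0]}-1_{[0,\tilde a]}*1_{[-b,0]}. \tag{10}$$

Exchanging the structures changes only the sign of $k$, so $\tilde V$ also satisfies equation (10). We study its positive solutions, in the spirit of Choquet and Deny (1960).

If $(a-\tilde a)(b-\tilde b)\le0$, then $k$ is non-zero and of one sign, which is impossible. Up to the sign of $k$ we may therefore take $a>\tilde a$ and $b>\tilde b$. Put $A(x)=\min(x+\tilde b,a,\tilde b)$ and $B(x)=\min(\tilde a-x,\tilde a,b)$. Then

$$k(x)=\min\{A(x),a-x\}_+-\min\{B(x),x+b\}_+.$$

Since $x+b>A(x)$, the inequality $k(x)>0$ forces $A(x)>B(x)$. Since $a-x>B(x)$, the inequality $k(x)<0$ forces $A(x)<B(x)$. Now $A-B$ is non-decreasing, and $k$ is negative just above $-b$ and positive just below $a$. Hence $k$ changes sign exactly once, at $x_*$ say.

Let $\hat k(\theta)=\int\mathrm e^{\theta x}k(x)\,\mathrm dx$. The function $\mathrm e^{-\theta x_*}\hat k(\theta)$ increases strictly from $-\infty$ to $\infty$, so $\hat k$ has a unique real zero $\theta$. The function

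$$\rho(x)=-\int_{-\infty}^x\mathrm e^{\theta w}k(w)\,\mathrm dw$$

is non-negative, continuous, compactly supported and not identically 0. Put $U(t)=\mathrm e^{-\theta t}V(t)$. Integration by parts and equation (10) show that $\int U(t+x)\rho(x)\,\mathrm dx$ has derivative 0. Because $U>0$, we conclude that

$$\sup_t\int_t^{t+1}U(x)\,\mathrm dx<\infty. \tag{11}$$

*Step 3: the case $\theta\ne0$.* By reflection assume that $\theta>0$. By inequality (11), $\mu(t)=x_0+O(\mathrm e^{\theta t})$ as $t\to-\infty$ for some finite $x_0$, and $K(t)-x_0t$ has a finite limit. Thus $G$ is concentrated on $[x_0,\infty)$ and has an atom at $x_0$.

Translate $x_0$ to 0 and write $G=G(\{0\})(\delta_0+J)$, where $J$ is a finite measure on $(0,\infty)$. For all sufficiently negative $t$ we have $\int\mathrm e^{tx}\mathrm dJ<1$, and then

$$K(t)=\log G(\{0\})+\int\mathrm e^{tx}\,\mathrm d\nu(x),\qquad\nu=\sum_{l\ge1}(-1)^{l-1}J^{*l}/l,$$

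with absolute convergence. Equation (10) gives $\int\mathrm e^{tx}x^2\hat k(x)\,\mathrm d\nu(x)=0$ for all sufficiently negative $t$. By uniqueness of Laplace transforms, $\nu$ is concentrated at $\theta$. So $K(t)=\nu(\{\theta\})(\mathrm e^{\theta t}-1)$, and $G$ is of Poisson type.

*Step 4: the case $\theta=0$.* Scale $\rho$ to have integral 1, and let $\sigma^2>0$ be the constant value of $\int V(t+x)\rho(x)\,\mathrm dx$. Define $P$ by equation (3), choosing $d$ so that $\int P'(t+x)\rho(x)\,\mathrm dx=0$ for all $t$. By inequality (11), $P'$ has uniformly bounded oscillation on unit intervals, so it is bounded. As $\int P(t+x)\rho(x)\,\mathrm dx$ is constant, $P$ is bounded too.

Since $\int k=0$, equation (10) becomes $(\Delta_a\Delta_{-\tilde b}-\Delta_{\tilde a}\Delta_{-b})P=0$. On the support of the Fourier transform of $P$ we therefore have

$$(\mathrm e^{\mathrm iau}-1)(\mathrm e^{-\mathrm i\tilde bu}-1)=(\mathrm e^{\mathrm i\tilde au}-1)(\mathrm e^{-\mathrm ibu}-1).$$

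At such a $u$, either $\mathrm e^{\mathrm ihu}=1$ for some $h\in\{a,b,a+b,\tilde a\}$, or lemma 3, part (a), applies to the points $1,\mathrm e^{\mathrm iau},\mathrm e^{-\mathrm ibu}$ with $\lambda=(\mathrm e^{\mathrm i\tilde au}-1)/(\mathrm e^{\mathrm iau}-1)$. In the latter case $\mathrm e^{\mathrm i(a-\tilde a)u}=1$. Parts (b) and (c) of the lemma now show that $G$ is quasi-normal. By symmetry, so is $\tilde G$.

Applying steps 1–4 to every triple of samples proves the first assertion of part (b).

*Step 5: recovery of $G$.* Return to the reference $G_m$ and suppose that $\beta=\tilde\beta$. Then $I=\tilde I$ by step 1. By equation (8), the derivative of $D=K-\tilde K$ has each non-zero $\beta_j$ as a period. It extends analytically to $\mathbb R$ with all these periods. If two of them have an irrational ratio, $D'$ is constant and the structures are translates. This completes part (b).

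For part (c), let $G$ be concentrated on $[x_0,\infty)$, say, and not be of Poisson type. It is not quasi-normal, because $K(t)\le x_0t$ for $t<0$. Hence $\beta=\tilde\beta$. Translate $\tilde G$ so that $D(\beta_1)=0=D(0)$. Then $D$ itself has period $\beta_1$, so $D(-l|\beta_1|)=0$ for $l=1,2,\ldots$. The variable $\exp(-|\beta_1|x)$ thus has the same moments under $G$ and $\tilde G$. It is bounded under $G$, so $G=\tilde G$. The converse is part (a).

*Step 6: general position.* General position implies that $m\ge3$ and that two slopes have an irrational ratio. For part (d) it remains to show that $G$ is normal if $\beta\ne\tilde\beta$ and $G$ is not of Poisson type.

By step 4, both $K$ and $\tilde K$ have the form (3). By equation (8), $\Delta_{\beta_j}K-\Delta_{\tilde\beta_j}\tilde K$ is constant. Comparing linear terms gives $\tilde\beta=\tau\beta$, where $\tau=\sigma^2/\tilde\sigma^2\ne1$. Let $p_u$ and $\tilde p_u$ be the Fourier–Bohr coefficients of the almost periodic functions $P$ and $\tilde P$. For $u\ne0$,

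$$p_u(\mathrm e^{\mathrm iu\beta_j}-1)=\tilde p_u(\mathrm e^{\mathrm iu\tau\beta_j}-1),\qquad j=1,\ldots,m.$$

If $p_u\ne0$, then $\tilde p_u\ne0$, and lemma 3, part (a), gives $\exp\{\mathrm iu(1-\tau)\beta_j\}=1$ for all $j$. This contradicts general position. So $p_u=0$ for every $u\ne0$, the function $P$ is constant and $G$ is normal. ∎

### A.2. Proof of theorem 2

By convexity, $\mu$ and $\tilde\mu$ are $o(\|t\|)$. Equation (8) gives $\Delta_{\beta_j}\mu=\Delta_{\tilde\beta_j}\tilde\mu$ on $\mathbb R^p$. Hence

$$(\Delta_{\beta_j}\Delta_{\tilde\beta_k}-\Delta_{\beta_k}\Delta_{\tilde\beta_j})\mu=0\qquad\text{for all }j,k.$$

On the support of the Fourier transform of $\mu$, the vectors $(\mathrm e^{\mathrm iu'\beta_j}-1)_j$ and $(\mathrm e^{\mathrm iu'\tilde\beta_j}-1)_j$ are therefore linearly dependent. By general position and lemma 3, part (a), the second vector is either 0 or equal to the first.

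Suppose that $h=\beta_k-\tilde\beta_k\ne0$ for some $k$. For each $j<m$, that support lies in $\{\mathrm e^{\mathrm iu'h}=1\}\cup\{\mathrm e^{\mathrm iu'\tilde\beta_j}=1\}$. Lemma 3, part (b), gives $\Delta_{\tilde\beta_j}\Delta_h\mu=0$. Consequently

$$\Delta_{\tilde\beta_j}^2\Delta_h\tilde\mu=\Delta_{\beta_j}\Delta_{\tilde\beta_j}\Delta_h\mu=0,$$

and the same lemma gives $\Delta_{\beta_j}\Delta_h\mu=\Delta_{\tilde\beta_j}\Delta_h\tilde\mu=0$.

No non-trivial character equals 1 at every $\beta_j$, so the slopes generate a dense subgroup of $\mathbb R^p$. Thus $\Delta_h\mu$ is constant, and the constant is 0 because $\mu=o(\|t\|)$. But $h'\Delta_h\mu>0$ by strict convexity of $K$. This contradiction shows that $\beta=\tilde\beta$. Now $\mu-\tilde\mu$ has a dense group of periods, so it is constant and the structures are translates. ∎

### A.3. Proof of lemma 1

From here on, $c$ and $C$ denote positive constants that depend only on $\mathcal P$.

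By condition (ii), $K$ extends analytically to the open strip in that condition, and its real part is $-\alpha\log(1+|u|)+O(1)$. This harmonic function has bounded oscillation on discs of radius $\eta/2$. The interior gradient estimate gives

$$|K'(t+\mathrm iu)|\le C,\qquad-b\le t\le a,\quad u\in\mathbb R. \tag{12}$$

Let $\Lambda$ be the transform $\mathcal S$ of $u\mapsto K(\mathrm iu)$. Moving the line of integration shows that

$$\Lambda_j(s)-\Lambda_2(s)=\Lambda(s+\beta_j)-\Lambda(s)-K(\beta_j).$$

Hence $\Psi(\cdot;\vartheta)=(\Delta_{-\vartheta_2}\Delta_a-\Delta_{\vartheta_1}\Delta_{-b})\Lambda$, which vanishes at $\vartheta_0$.

Suppose that the lower bound fails. Then $\Psi(\cdot;\vartheta)/\|\vartheta-\vartheta_0\|\to0$ in $L_2[0,1]$ along some sequence of structures and points $\vartheta\ne\vartheta_0$. By inequality (12) we may pass to a subsequence along which $K(\mathrm iu)$ converges locally uniformly to a Lipschitz function $f$, with

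$$\operatorname{Re}f(u)=-\alpha\log(1+|u|)+O(1). \tag{13}$$

Then $\Lambda$ and its derivatives converge locally uniformly to those of $\mathcal Sf$. We may also assume that $\vartheta_0$, $\vartheta$ and $(\vartheta-\vartheta_0)/\|\vartheta-\vartheta_0\|$ converge, to $(a,b)$, $(\tilde a,\tilde b)$ and $(e_1,e_2)$ say.

Write $f$ as the Fourier transform of a tempered distribution $\nu$, so that $\mathcal Sf(s)=\langle\nu,\mathrm e^{sx-x^2/2}\rangle$. In the limit we find that $\langle\nu,\xi(x)\mathrm e^{sx-x^2/2}\rangle=0$ for $0\le s\le1$, where

$$\xi(x)=\begin{cases}(\mathrm e^{-\tilde bx}-1)(\mathrm e^{ax}-1)-(\mathrm e^{\tilde ax}-1)(\mathrm e^{-bx}-1),&(\tilde a,\tilde b)\ne(a,b),\\ x\{e_1\mathrm e^{ax}(\mathrm e^{-bx}-1)+e_2\mathrm e^{-bx}(\mathrm e^{ax}-1)\},&(\tilde a,\tilde b)=(a,b).\end{cases}$$

In each case the largest or the smallest exponent has a non-zero coefficient, so $\xi$ has finitely many real zeros. Analytic continuation to imaginary $s$ gives $\xi(x)\mathrm e^{-x^2/2}\nu=0$. Thus $\nu$ has finite support, and $\operatorname{Re}f$ is a finite linear combination of functions $u^l\mathrm e^{\mathrm iux}$ with real $x$. Such a combination is bounded if it is $o(|u|)$. This contradicts equation (13). ∎

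### A.4. Proof of theorem 3

On $\mathcal P$ we have $c\le(1+|u|)^\kappa|\phi_j(u)|\le C$. The $F_j$ have uniformly bounded second moments and, since $\kappa>1$, uniformly bounded densities. Put $e_j=\hat\phi_j/\phi_j-1$, so that

$$E|e_j(u)|^4\le Cn^{-2}(1+|u|)^{4\kappa}. \tag{14}$$

Let $\Omega$ be the event that $|e_j(u)|\le1/2$ for all $j$ and all $|u|\le2T$. On this range $|\phi_j|\ge c(T/n)^{1/2}$. By Chebyshev's inequality applied to the sample mean of $|z_{jr}|$, the function $\hat\phi_j-\phi_j$ has Lipschitz constant at most $C$ with probability $1-O(1/n)$. Hoeffding's inequality on a grid of spacing $1/n$ then gives

$$P(\Omega^{\mathrm c})\le C/n+CnT\mathrm e^{-cT}=O(1/n).$$

On $\Omega$, for large $n$ and $|u|\le2T$, we have $\hat\lambda_j-\lambda_j=\log(1+e_j)$, and so

$$|\hat\lambda_j-\lambda_j-e_j|\le|e_j|^2. \tag{15}$$

Also $|\lambda_j(u)|\le C(1+|u|)^{\kappa+1}$, so truncating integral (4) at $\log n$ has effect $o(1/n)$. Therefore, on $\Omega$,

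$$\sup_{0\le s\le1,\ \vartheta\in\Theta}|\hat\Psi-\Psi|\le C\sum_j\int|e_j(u)|\,\mathrm e^{-u^2/4}\,\mathrm du+o(1/n).$$

The same bound holds for the gradients in $\vartheta$, and the right-hand side has second moment $O(1/n)$. By the definition of $\hat\vartheta$, the $L_2[0,1]$ norm of $\Psi(\cdot;\hat\vartheta)$ is at most twice this supremum. Lemma 1 and the boundedness of $\Theta$ give the first assertion.

Let $\dot\Psi$ be the gradient at $\vartheta_0$. The matrix $\mathbf D=\int_0^1\dot\Psi\dot\Psi'\,\mathrm ds$ is non-singular by lemma 1. Expanding the first-order condition for $\hat\vartheta$ gives

$$\hat\vartheta-\vartheta_0=-\mathbf D^{-1}\int_0^1\dot\Psi(s)\,\hat\Psi(s;\vartheta_0)\,\mathrm ds+o_p(n^{-1/2}).$$

By inequalities (14) and (15), we may replace $\hat\Lambda_j-\Lambda_j$ here by $\mathcal Se_j$, with error $O_p(1/n)$. The leading term becomes a sum of three independent sample means of bounded centred vectors, and the central limit theorem applies. ∎

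### A.5. Proof of lemma 2

Let $w(\zeta)=\pi(a+b)^{-1}\cot\{\pi\zeta/(a+b)\}$ and, for $v\ne0$, let

$$W(\zeta)=w(\zeta-\mathrm iv)-w(\zeta)+\mathrm iv\,w'(\zeta).$$

This function has period $a+b$ and decays exponentially as $|\operatorname{Im}\zeta|\to\infty$. Moreover $W(a+\mathrm iu)=2\pi Q_v(u;\vartheta_0)$. In the strip $-b\le\operatorname{Re}\zeta\le a$, the product $KW$ can have poles only at $\mathrm iv$ and 0. Its residues sum to $K(\mathrm iv)-\mathrm ivK'(0)$. By inequality (12) and the residue theorem,

$$K(\mathrm iv)-\mathrm ivK'(0)=\int\{K(a+\mathrm iu)-K(-b+\mathrm iu)\}\,Q_v(u;\vartheta_0)\,\mathrm du.$$

The same calculation with $\zeta$ in place of $K(\zeta)$ gives $\int Q_v\,\mathrm du=0$. The expression in braces differs from $\lambda_3-\lambda_1$ by a constant, and $K'(0)=E(z_{21})$. ∎

### A.6. Proof of theorem 4, part (a)

Write $\|Y\|_\Omega=\{E(|Y|^21_\Omega)\}^{1/2}$. Let $w$ be a bounded non-random function supported in $[-2T,2T]$. Then $\int e_jw$ is the centred sample mean of the function $z\mapsto\int\mathrm e^{\mathrm iuz}w(u)/\phi_j(u)\,\mathrm du$. As $F_j$ has a bounded density, Plancherel's theorem bounds its variance by $Cn^{-1}\int|w/\phi_j|^2$. With inequalities (14) and (15), this gives

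$$\Big\|\int(\hat\lambda_j-\lambda_j)w\Big\|_\Omega\le C\Big\{\frac1n\int|w|^2(1+|u|)^{2\kappa}\mathrm du\Big\}^{1/2}+\frac Cn\int|w|(1+|u|)^{2\kappa}\mathrm du. \tag{16}$$

Uniformly on $\Theta$, the function $R$ and its gradient in $(a,b)$ are bounded and approach their limits at $\pm\infty$ exponentially fast. Their derivatives in $u$ decay exponentially. Hence

$$|Q_v(u;\vartheta)|+\|\nabla_\vartheta Q_v(u;\vartheta)\|\le C\{\mathrm e^{-c(|u|-|v|)_+}+|v|\mathrm e^{-c|u|}\}. \tag{17}$$

By inequality (12), $\lambda_3-\lambda_1$ is bounded. On $\Omega$, so is $\hat\lambda_3-\hat\lambda_1$ for $|u|\le2T$.

Fix $|v|\le T$ and put $\delta_v^2=(1+|v|)^{2\kappa+1}/n$, which is bounded. Let $Y_v$ be the error in the estimated exponent $\hat K(\mathrm iv)+\hat\lambda_l(v)-\hat\lambda_2(v)$. It has four parts, which we bound in the norm $\|\cdot\|_\Omega$.

1. Using $\bar z_2$ and $\hat\vartheta$ contributes at most $C(1+|v|)n^{-1/2}$, by theorem 3 and inequality (17).
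2. Estimating $\lambda_3-\lambda_1$ in the integral against $Q_v(\cdot;\vartheta_0)$ contributes at most $C(\delta_v+\delta_v^2)$, by inequalities (16) and (17).
3. Omitting $|u|>2T$ from equation (6) contributes at most $CT\mathrm e^{-cT}$.
4. Estimating $\lambda_l(v)-\lambda_2(v)$ contributes at most $C(1+|v|)^\kappa n^{-1/2}$.

Thus $\|Y_v\|_\Omega\le C\delta_v$. Since $\varphi_l(v)$ lies in the disc onto which we project,

$$|\hat\varphi_l(v)-\varphi_l(v)|\le C(1+|v|)^{-\alpha}\min(1,|Y_v|).$$

Plancherel's theorem now bounds the risk by

$$C\int_{-T}^T(1+|v|)^{-2\alpha}\delta_v^2\,\mathrm dv+CP(\Omega^{\mathrm c})+CT^{1-2\alpha}\le C\Big(\frac{T^{2\gamma+2}}n+T^{1-2\alpha}\Big)=O(r_n).\qquad∎$$

### A.7. Proof of theorem 4, part (b)

We move small jumps between an infinitely divisible signal and the error. Tilting barely affects such jumps, so the transfer is difficult to detect. Take $a=b=1$ and

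$$L^0(\zeta)=(1-\zeta^2/4)^{-\alpha/2},\qquad\phi_H^0(u)=(1+u^2/4)^{-\gamma/2}\,\frac{1+(1+|u|)\mathrm e^{-|u|}}2.$$

The two powers correspond to Lévy densities $\alpha\mathrm e^{-2|x|}/(2|x|)$ and $\gamma\mathrm e^{-2|x|}/(2|x|)$. The last factor is the characteristic function of an equal mixture of a point mass at 0 and the density $(2/\pi)(1+x^2)^{-2}$. The observable densities therefore satisfy $f_j^0(x)\ge c(1+x^2)^{-2}$.

Let $\psi$ be the Legendre polynomial of degree $N>\kappa+2$ on $[0,1]$, with $|\psi|\le1$, extended by 0. Put $\delta=\mathrm e^{-2}\min(\alpha,\gamma,1)/2$ and

$$q(\zeta)=\delta\int_0^1\mathrm e^{\zeta x/T}\psi(x)\,\mathrm dx,\qquad L^1=L^0\mathrm e^q,\qquad\phi_H^1(u)=\phi_H^0(u)\mathrm e^{-q(\mathrm iu)}.$$

This adds $\delta T\psi(Tx)$ to the first Lévy density and subtracts it from the second. Both remain non-negative, because the change is supported in $[0,1/T]$ and has modulus at most $\delta/x$. Hence we have a second structure. The function $q$ is bounded on $|\operatorname{Re}\zeta|\le2$, uniformly in $T$, and vanishes to order $N$ at 0. So both structures belong to $\mathcal P$ when $M$ is large.

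The observable characteristic functions are related by $\phi_j^1=\phi_j^0\exp(d_j)$, where

$$d_j(u)=q(\beta_j+\mathrm iu)-q(\mathrm iu)-q(\beta_j).$$

Let $\omega(u)=\min\{1,(1+|u|)/T\}$, which is at least $1/T$. For $|t|\le1$ and $0\le k\le3$ we have $|q^{(k)}(t+\mathrm iu)|\le CT^{-k}\omega(u)^{N-k}$. Thus $d_j$ and its first two derivatives are bounded by $CT^{-1}\omega^{N-1}$. Also $\phi_j^0$ and its first two derivatives are bounded by $C(1+|u|)^{-\kappa}$. By Plancherel's theorem,

$$\int\frac{(f_j^1-f_j^0)^2}{f_j^0}\le C\int(1+x^4)(f_j^1-f_j^0)^2\,\mathrm dx\le\frac C{T^2}\int\frac{\omega(u)^{2N-2}}{(1+|u|)^{2\kappa}}\,\mathrm du\le\frac C{T^{2\kappa+1}}=\frac Cn.$$

The $\chi^2$-divergence between the two laws of the whole data set is therefore bounded. It follows that the larger error probability of any test between them is bounded away from 0 (Tsybakov (2009), theorem 2.2).

Finally, $\varphi_l^1(u)=\varphi_l^0(u)\exp\{q(\beta_l+\mathrm iu)-q(\beta_l)\}$. For $u=Tv$ and $1\le v\le2$, the exponent converges uniformly to $\delta\int_0^1\mathrm e^{\mathrm ivx}\psi(x)\,\mathrm dx$. This is a non-zero analytic function of $v$ with modulus below 1. Hence, for large $n$,

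$$\int(g_l^1-g_l^0)^2\ge cT^{1-2\alpha}=cr_n.$$

Applying the testing bound to the test that selects the density nearer to $\bar g$ completes the proof. ∎

## References

Anderson, J. A. (1979) Multivariate logistic compounds. *Biometrika*, **66**, 17–26.

Chen, Y.-C. (2026) On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. *Preprint* arXiv:2608.26610.

Cheng, K. F. and Chu, C. K. (2004) Semiparametric density estimation under a two-sample density ratio model. *Bernoulli*, **10**, 583–604.

Choquet, G. and Deny, J. (1960) Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris*, **250**, 799–801.

Delaigle, A. and Hall, P. (2016) Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Statist. Soc.* B, **78**, 231–252.

Fan, J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

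Fokianos, K. (2004) Merging information for semiparametric density estimation. *J. R. Statist. Soc.* B, **66**, 941–958.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022) Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, **50**, 303–323.

Hörmander, L. (1990) *The Analysis of Linear Partial Differential Operators I*, 2nd edn. Berlin: Springer.

Kotlarski, I. (1967) On characterizing the gamma and the normal distribution. *Pacif. J. Math.*, **20**, 69–76.

Küchenhoff, H. (1995) The identification of logistic regression models with errors in the variables. *Statist. Pap.*, **36**, 41–47.

Laczkovich, M. and Révész, S. G. (1989) Periodic decompositions of continuous functions. *Acta Math. Hung.*, **54**, 329–341.

Li, T. and Vuong, Q. (1998) Nonparametric estimation of the measurement error model using multiple indicators. *J. Multiv. Anal.*, **65**, 139–165.

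Neumann, M. H. (1997) On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparam. Statist.*, **7**, 307–330.

Nörlund, N. E. (1924) *Vorlesungen über Differenzenrechnung*. Berlin: Springer.

Qin, J. (1998) Inferences for case–control and semiparametric two-sample density ratio models. *Biometrika*, **85**, 619–630.

Reiersøl, O. (1950) Identifiability of a linear relation between variables which are subject to error. *Econometrica*, **18**, 375–389.

Roeder, K., Carroll, R. J. and Lindsay, B. G. (1996) A semiparametric mixture approach to case–control studies with errors in covariables. *J. Am. Statist. Ass.*, **91**, 722–732.

Schennach, S. M. and Hu, Y. (2013) Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Am. Statist. Ass.*, **108**, 177–186.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

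Widder, D. V. (1941) *The Laplace Transform*. Princeton: Princeton University Press.

Zhao, H., Liu, M. and Wang, T. (2026) Data fusion for errors-in-variables. *Preprint* arXiv:2610.07048.
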